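# Tight lower bounds on the dimension of non-minimal states for data-based optimal output feedback control of linear systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many features of past inputs and outputs are needed for exact linear quadratic optimal control of an unknown, minimal, noise-free discrete-time LTI system. For order $n$, lag $\ell$, $m$ inputs and $p$ outputs, a recent off-policy Q-learning algorithm uses $m\ell+n$ features, with the feature map picked from a finite list. We prove that this number cannot be lowered in any neighborhood of any such system. The bound holds for every countable list of continuous, possibly nonlinear, feature maps with arbitrarily long memory, even if only the optimal action after arbitrary past inputs has to be recovered. A single continuous feature map that serves all trajectories of all systems of order $n$ and lag at most $\ell$ needs $(m+p)\ell$ features. If the last $\ell$ inputs are kept and the last $\ell$ outputs are compressed by a matrix that depends continuously on offline data, representing the Q-function on this class takes $m\ell+\min\{p\ell,mn\}$ features. All three bounds are attained.

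## 1. Introduction

Reinforcement learning can solve the linear quadratic regulator (LQR) problem without a model of the plant, see, e.g., (Lopez et al., 2023). If the state is not measured, it is replaced by a *non-minimal state*, that is, a vector of features of past inputs and outputs. The number of features fixes the size of the Bellman equation and of the learned gain.

Several constructions are available for a plant of order $n$ and lag $\ell$ with $m$ inputs and $p$ outputs. A window of past samples has dimension $(m+p)\ell$ (Lewis and Vamvoudakis, 2011), and the filters of (Rizvi and Lin, 2019) have dimension $n(m+p)$. In (Alsalti et al., 2023), redundant outputs are removed from the window by a data-based row selection, which leaves $m\ell+n$ features. The efficient off-policy Q-learning algorithm of (Alsalti et al., 2024) is built on this state. In continuous time, Chen et al. (2026a) showed that the usual filters have only $n(m+1)$ independent components, and Chen et al. (2026b) obtained a filter of that order from a random output gain.

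These works bound the required dimension from above. They leave open whether other filters, a longer memory or a nonlinear map, such as a recurrent network, could do with fewer features. The closest lower bound we know of is in (Ran-Milo et al., 2026). It concerns output prediction by fixed linear filters that are combined with bounded coefficients.

**Contribution:** We give three tight lower bounds for minimal, noise-free discrete-time plants and features of strictly past samples.

- The dimension $m\ell+n$ of (Alsalti et al., 2024) is optimal in every neighborhood of every plant, among all countable lists of continuous feature maps that determine the optimal action after arbitrary inputs (Theorem 7).
- If one continuous map has to serve all trajectories of all plants of order $n$ and lag at most $\ell$, the full window cannot be compressed at all (Theorem 10).
- If the row selection is replaced by a matrix that is continuous in the data and preserves the Q-function on this class, the least number of rows is $\min\{p\ell,mn\}$ (Theorem 11).

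We also modify the random filter of (Chen et al., 2026b) so that its order drops from $n(m+1)$ to $m\ell+n$ when a bound $\ell$ on the lag is known (Proposition 12).

**Paper structure:** Section 2 defines the feature maps and proves two auxiliary results. The main results are in Section 3. Section 4 compares them with existing constructions, and Section 5 concludes.

**Notation:** The vectors $e_1,\dots,e_n$ are the standard basis of $\mathbb R^n$. The shift matrix $S$ is given by $Se_i=e_{i+1}$ for $i<n$ and $Se_n=0$. We write $s_{[i,j]}$ for the column obtained by stacking $s_i,\dots,s_j$.

**Definition 1 (Willems et al., 2005).** A finite sequence $s$ is *persistently exciting* (PE) of order $L$ if the matrix whose columns are its windows $s_{[i,i+L-1]}$ has full row rank.

A *plant* is a real triple $\Sigma=(A,B,C)$ describing

$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k, \tag{1}$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $y_k\in\mathbb R^p$. It is *minimal* if it is controllable and observable. Let $\mathscr O_j$ be the stack of $C,CA,\dots,CA^{j-1}$. The *lag* is the least $j$ with $\operatorname{rank}\mathscr O_j=n$. For $\ell\le n\le p\ell$, we denote by $\mathcal M_\ell$ the open set of minimal plants of lag at most $\ell$.

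## 2. Problem formulation

Fix $Q_y\succ0$ and $R\succ0$, and consider the cost $\sum_k (y_k^\top Q_yy_k+u_k^\top Ru_k)$. On the open set $\mathcal D$ of stabilizable and detectable plants, the Riccati equation has a unique stabilizing solution $P$. The optimal policy is

$$u_k=-K(\Sigma)x_k,\qquad K(\Sigma)=(R+B^\top PB)^{-1}B^\top PA, \tag{2}$$

and $P\succ0$ for minimal plants (Lewis et al., 2012). Both $P$ and $K$ are real analytic on $\mathcal D$. This follows from the implicit function theorem, since the derivative of the Riccati equation with respect to $P$ is the invertible Lyapunov operator of $A-BK$.

The non-minimal state of (Alsalti et al., 2023, 2024) is

$$z_k=\begin{bmatrix}u_{[k-\ell,k-1]}\\ \Gamma\,y_{[k-\ell,k-1]}\end{bmatrix}, \tag{3}$$

where $\Gamma$ is one of finitely many row selections, chosen from data so that $\Gamma\mathscr O_\ell$ is invertible. Whenever $\Gamma\mathscr O_\ell$ is injective, $z_k$ determines $x_{k-\ell}$ and therefore $x_k$. We compare (3) with the following much larger class.

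**Definition 2.** The *history* of a trajectory at time $k$ is $w=(u_{[0,k-1]},y_{[0,k-1]})$. An *encoder* of length $k$ and dimension $d$ is a continuous map $\Phi:\mathbb R^{(m+p)k}\to\mathbb R^d$. It is *sufficient* for $\Sigma$ if there is a function $\pi_\Sigma:\mathbb R^d\to\mathbb R^m$ such that

$$\pi_\Sigma(\Phi(w))=-K(\Sigma)x_k \tag{4}$$

on every trajectory of $\Sigma$. It is *sufficient from rest* if (4) holds on every trajectory with $x_0=0$.

The encoder is the part of a controller that is fixed before learning, and $\pi_\Sigma$ is the part that is learned. No regularity is required of $\pi_\Sigma$, and it may depend on the plant in any way.

**Remark 3.** An encoder that determines the state or the optimal Q-function is sufficient. Filters initialized at zero that reconstruct the state up to a transient proportional to $x_0$ are sufficient from rest. A sufficient encoder can be lengthened by ignoring older samples. Finally, if $\pi_\Sigma$ is continuous and (4) holds for a dense set of inputs, such as the PE inputs of a long enough record, then it holds for all inputs.

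### 2.1 Two auxiliary results

The first lemma adapts the antipodal argument that DeVore et al. (1989) used for nonlinear widths.

**Lemma 4.** *Let $\xi\mapsto w(\xi)$ be a linear map from $\mathbb R^D$ to histories, and let $\Phi$ be an encoder of dimension $d<D$. Then there is a unit vector $\xi$ with $\Phi(w(\xi))=\Phi(-w(\xi))$. If $\Phi$ is sufficient for $\Sigma$, every trajectory of $\Sigma$ with history $w(\xi)$ satisfies $K(\Sigma)x_k=0$. The same holds for sufficiency from rest and trajectories from rest.*

*Proof.* By the Borsuk–Ulam theorem, a continuous map from the unit sphere of $\mathbb R^D$ to $\mathbb R^d$ takes equal values at two antipodal points. The negative of a trajectory is a trajectory, so (4) gives $K(\Sigma)x_k=-K(\Sigma)x_k$. ∎

The gain has only $m$ rows, so a nonzero state can have zero optimal action. The next lemma will show that this cannot persist along a suitable family of plants.

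Let $(S,C)$ be observable, with $e_n^\top$ in the row space of $C$, and put

$$A_\theta=I+S+\theta e_1e_n^\top .$$

The last term is both a state feedback through $e_1$ and an output injection. Hence $(A_\theta,e_1,C)$ is minimal for every real $\theta$. Let $\kappa(\theta,t)=[\kappa_1\ \cdots\ \kappa_n]$ be its optimal gain for output weight $Q_y$ and input weight $1/t$.

**Lemma 5.** *For all sufficiently small $t>0$, the $2n$ functions $\theta\mapsto\kappa_j(\theta,t)$ and $\theta\mapsto\theta\kappa_j(\theta,t)$, $j=1,\dots,n$, are linearly independent on every open interval.*

*Proof.* The functions are analytic, so it is enough to prove independence on $\mathbb R$. Let

$$a(\zeta)=(\zeta-1)^n-\theta,\qquad \psi(\zeta)=[(\zeta-1)^{n-1}\ \cdots\ (\zeta-1)\ \ 1]^\top .$$

Then $a$ is the characteristic polynomial of $A_\theta$, and $(\zeta I-A_\theta)\psi=ae_1$. The closed-loop characteristic polynomial is thus $\chi=a+\kappa\psi$. The return difference identity (Lewis et al., 2012) reads

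$$(1+te_1^\top Pe_1)\,\chi(\zeta)\chi(1/\zeta)=a(\zeta)a(1/\zeta)+t\,\psi(1/\zeta)^\top C^\top Q_yC\,\psi(\zeta). \tag{5}$$

We first compute a scaled limit of the gain. Set $\omega=(t\,e_n^\top C^\top Q_yCe_n)^{1/(2n)}>0$, and substitute $\theta=\omega^n\vartheta$ and $\zeta=1+\omega s$, with $\vartheta\in\mathbb R$ fixed. As $t\to0$, the right side of (5), divided by $\omega^{2n}$, converges locally uniformly in $s$ to

$$f(s)=(s^n-\vartheta)((-s)^n-\vartheta)+1 .$$

This polynomial is even and is positive on the imaginary axis. It therefore has $n$ zeros in the open left half-plane. Let $s^n+\sum_{j=1}^n h_j(\vartheta)s^{n-j}$ be the real polynomial with these zeros. All $h_j$ are positive.

By Hurwitz's theorem, the right side of (5) has $n$ zeros $1+\omega s$ with $s$ converging to these zeros. For small $t$ they lie inside the unit circle, where $\chi(1/\zeta)\neq0$. So they are the $n$ zeros of $\chi$. Comparing coefficients in $\omega^{-n}\chi(1+\omega s)$ gives

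$$\omega^{-j}\kappa_j(\omega^n\vartheta,t)\ \longrightarrow\ \phi_j(\vartheta):=\begin{cases}h_j(\vartheta),&j<n,\\ h_n(\vartheta)+\vartheta,&j=n.\end{cases} \tag{6}$$

Next we show that the functions $\phi_j$ and $\vartheta\phi_j$ are independent. For $\vartheta>1$, the zeros of $f$ are the solutions of

$$s^n=\pm\vartheta(1+\vartheta^{-2})^{1/2}\quad(n\text{ odd}),\qquad s^n=\vartheta(1\pm \mathrm i/\vartheta)\quad(n\text{ even}).$$

Each zero is $\vartheta^{1/n}$ times a convergent power series in $1/\vartheta$, and none crosses the imaginary axis. Hence $\phi_j$ is $\vartheta^{j/n}$ times such a series. The series is nonzero because $\phi_j>0$.

Consequently, if $(\alpha_j,\beta_j)\ne0$, then as $\vartheta\to\infty$ the function $(\alpha_j+\beta_j\vartheta)\phi_j$ is asymptotic to a nonzero multiple of a power of $\vartheta$ with exponent in $j/n+\mathbb Z$. These exponents differ for different $j$, so a nontrivial sum of such functions cannot vanish identically.

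There are therefore $2n$ values of $\vartheta$ at which the functions $\phi_j,\vartheta\phi_j$ form a nonsingular matrix. By (6), the corresponding matrix of scaled gains is nonsingular for all small $t$. ∎

## 3. Dimension bounds for the optimal output regulation problem

### 3.1 Encoders chosen from a list

Fix a minimal plant $\Sigma^\circ=(A^\circ,B^\circ,C)$ of lag $\ell$. We construct nearby plants that respond identically to an $(m\ell+n)$-dimensional space of inputs, but whose optimal actions together distinguish all these inputs. The perturbation is of the kind behind the non-uniqueness of partial realizations (Tether, 1970).

We start from the dual Brunovský form (Brunovský, 1970). It provides a basis made of chains, the first of length $\ell$, and a matrix $L$ with the following properties. The map $A^\circ+LC$ shifts along each chain and annihilates its last vector. The matrix $C$ is injective on the span of these last vectors and vanishes on the other basis vectors.

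By changing $L$, we can send the last vector of each chain to the first vector of the next. In this basis,

$$A^\circ+L^\circ C=S\ \text{ for some }L^\circ,\qquad Ce_i=0\ \text{ for }i<\ell, \tag{7}$$

the pair $(S,C)$ is observable, and $e_n^\top$ lies in the row space of $C$. Define

$$\mathcal A=\{\alpha S+\beta I+LC:\ \alpha,\beta\in\mathbb R,\ L\in\mathbb R^{n\times p}\},$$

$$\Omega=\{(A,B)\in\mathcal A\times\mathbb R^{n\times m}:(A,B,C)\in\mathcal D\}.$$

The set $\Omega$ is open in a linear space and contains $(A^\circ,B^\circ)$. It is also connected. Indeed, it contains $(\tau A,B)$ for $0\le\tau\le1$ whenever it contains $(A,B)$, and it contains every pair $(0,B)$.

For $(A,B)\in\Omega$, let $b$ be the first column of $B$. Define the row $c$ by

$$cx=\det[\,b\ \ Ab\ \cdots\ A^{n-2}b\ \ x\,],$$

with $c=1$ if $n=1$. For $v\in\mathbb R^m$, define the plant

$$\Sigma_v=\big(A+v_1e_1c,\ \ B+e_1[\,0\ \ v_2\ \cdots\ v_m\,],\ \ C\big). \tag{8}$$

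A *test input* is a sequence $u=u_{[0,n+\ell-1]}$ that uses only the first input channel during its first $n$ steps. The test inputs form a space of dimension $m\ell+n$.

Let $x_j(v)$ be the state of $\Sigma_v$ from rest, and write $x_{n+\ell}(v)=X(v)u$. The matrix $X(v)$ is polynomial in $(A,B,v)$. We call $(A,B)$ *separating* if, for every nonzero test input $u$, the analytic function

$$v\mapsto K(\Sigma_v)X(v)u \tag{9}$$

does not vanish identically near $v=0$.

**Lemma 6.** *(i) For each $(A,B)\in\Omega$ and each test input applied from rest, the history of $\Sigma_v$ at time $n+\ell$ does not depend on $v$. (ii) The separating pairs are dense in $\Omega$.*

*Proof.* (i) Put $\delta_j=x_j(v)-x_j(0)$. Let $r_j\in\mathbb R^m$ be $u_j$ with its first entry replaced by $cx_j(0)$. Then

$$\delta_{j+1}=(A+v_1e_1c)\delta_j+e_1v^\top r_j,\qquad \delta_0=0. \tag{10}$$

For $j<n$, the state $x_j(0)$ lies in the span of $b,\dots,A^{n-2}b$, so $r_j=0$. Thus $\delta_j=0$ for $j\le n$.

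By (7), $Ae_i\in\operatorname{span}\{e_i,e_{i+1}\}$ for $i<\ell$. Induction in (10) gives $\delta_{n+i}\in\operatorname{span}\{e_1,\dots,e_i\}$ for $i\le\ell$. Using (7) again, $C\delta_j=0$ for all $j<n+\ell$.

(ii) Stack the Taylor coefficients of $K(\Sigma_v)X(v)$ at $v=0$. A pair is separating exactly when this stack has a nonzero minor of order $m\ell+n$. Each minor is analytic on the connected set $\Omega$. It therefore suffices to find one separating pair.

Take $A=I+S$ and $B=[\,\varepsilon e_1\ \ 0\ \cdots\ 0\,]$, with $\varepsilon>0$ small. This pair lies in $\Omega$, and $c=\varepsilon^{n-1}e_n^\top$. Hence

$$\Sigma_v=(A_\theta,\ e_1g^\top,\ C),\qquad \theta=\varepsilon^{n-1}v_1,\qquad g=[\,\varepsilon\ \ v_2\ \cdots\ v_m\,]^\top .$$

The least value of $\nu^\top R\nu$ subject to $g^\top\nu=s$ is $s^2/t$, where $t=g^\top R^{-1}g$. It follows that $g^\top K(\Sigma_v)=\kappa(\theta,t)$. Moreover, $A_\theta^ie_1=A^ie_1$ for $i<n$, so (10) gives

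$$X(v)u=x_{n+\ell}(0)+\sum_{i=0}^{\ell-1}A^ie_1\,v^\top r_{n+\ell-1-i}. \tag{11}$$

Suppose that (9) vanishes near $v=0$. For fixed small $v_2,\dots,v_m$, the number $t$ is small and fixed, and (11) is affine in $\theta$. Lemma 5 then yields $X(v)u=0$ for all $v$ near zero.

The vectors $A^ie_1$ in (11) are independent. Hence $x_{n+\ell}(0)=0$ and all $r_j$ vanish. Thus $u$ uses only the first channel. If $u$ is continued by zeros, then also $e_n^\top x_j(0)=0$ for all $j\ge0$. The transfer function from the first channel to $e_n^\top x$ is $\varepsilon(\zeta-1)^{-n}\ne0$, so $u=0$. ∎

We can now prove the main result.

**Theorem 7.** *Let $\Sigma^\circ$ be a minimal plant of lag $\ell$, and let $\mathcal U$ be any neighborhood of it. Consider a finite or countable list of encoders, each of length at least $n+\ell$ and of dimension less than $m\ell+n$. Then $\mathcal U$ contains a minimal plant of lag $\ell$ for which no encoder in the list is sufficient, even from rest. In contrast, one encoder of the form (3), of dimension $m\ell+n$, is sufficient for all plants near $\Sigma^\circ$.*

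*Proof.* By Lemma 6(ii), we can choose a separating pair close to $(A^\circ,B^\circ)$ and an open ball $\mathcal V$ around $v=0$ such that $\Sigma_v\in\mathcal U\cap\mathcal M_\ell$ for all $v\in\mathcal V$. These plants have lag exactly $\ell$, since by (7) and (8) the first $\ell-1$ outputs of their free response from $e_1$ vanish.

Take an encoder from the list. If its length exceeds $n+\ell$, prefix the test inputs with zeros. By Lemma 6(i), the history is a linear function of the test input that is the same for all $v$. Lemma 4 provides a nonzero test input such that (9) vanishes at every $v\in\mathcal V$ for which the encoder is sufficient from rest.

The function (9) is analytic and not identically zero, so these $v$ form a set of measure zero. Countably many such sets cannot cover $\mathcal V$.

For the last claim, invertibility of $\Gamma\mathscr O_\ell$ persists under small changes of the plant. ∎

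By Remark 3, the condition on the length can be dropped for encoders that must be sufficient on all trajectories.

**Remark 8.** The failure has a size that does not depend on the encoder. Since the pair is separating, at most $m\ell+n$ values $v\in\mathcal V$ suffice for the matrices $K(\Sigma_v)X(v)$ to have no common nonzero kernel vector. By compactness, there is $\beta>0$ such that each unit test input gives $\|K(\Sigma_v)X(v)u\|\ge\beta$ for one of these values. For an encoder of dimension less than $m\ell+n$, any policy for that plant takes the same action on the two histories of Lemma 4. On one of them it misses the optimal action by at least $\beta$, which raises the cost-to-go by at least $\lambda_{\min}(R)\beta^2$.

### 3.2 One encoder for all plants

We next ask whether the selection step can be omitted. Fix distinct $\lambda_1,\dots,\lambda_n\in(0,1)$. Let $\xi\in\mathbb R^{(m+p)\ell}$ collect vectors $\hat u,\bar u_1,\dots,\bar u_{\ell-1}\in\mathbb R^m$ and $\bar y_1,\dots,\bar y_\ell\in\mathbb R^p$, and put $\bar u_\ell=0$. Define the history $w(\xi)$ by

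$$u_j=\sum_{i=1}^{\ell}\lambda_i^{j-k}\bar u_i+\mathbf 1_{\{j=k-1\}}\hat u,\qquad y_j=\sum_{i=1}^{\ell}\lambda_i^{j-k}\bar y_i,\qquad 0\le j<k. \tag{12}$$

Let $\mathcal I=\{i\le\ell:(\bar u_i,\bar y_i)\ne0\}$. As in moment matching (Astolfi, 2010), consider the affine space $\mathcal F$ of plants satisfying

$$Ae_i=\lambda_ie_i-B\bar u_i,\qquad Ce_i=\bar y_i\qquad(i\in\mathcal I). \tag{13}$$

Every plant in $\mathcal F$ produces the history (12), with states

$$x_j=\sum_{i\in\mathcal I}\lambda_i^{j-k}e_i\quad(j<k),\qquad x_k=\sum_{i\in\mathcal I}e_i+B\hat u. \tag{14}$$

**Lemma 9.** *If $\xi\neq0$, then $\mathcal F\cap\mathcal M_\ell$ contains a plant with $K(\Sigma)x_k\ne0$.*

*Proof.* Consider three subsets of $\mathcal F$:

- (a) the controllable plants;
- (b) the plants with $\operatorname{rank}\mathscr O_\ell=n$;
- (c) the plants in $\mathcal D$ with $K(\Sigma)x_k\neq0$.

All three are open in $\mathcal F$. The first two are complements of algebraic sets, so they are dense if nonempty. It is therefore enough to find a point in each set separately. Let $\bar U=[\,\bar u_1\ \cdots\ \bar u_\ell\ \ 0\,]\in\mathbb R^{m\times n}$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$.

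(a) Let all entries of $B$ equal one, and take $A=\Lambda-B\bar U$. The pair $(\Lambda,B)$ is controllable, and state feedback preserves this property.

(b) Let $\Lambda'$ be the $n\times n$ diagonal matrix that repeats $\lambda_1,\dots,\lambda_\ell$ cyclically. Each value occurs at most $p$ times. Take $B=e_\ell g^\top$ and $A=\Lambda'-B\bar U$. Then $A$ has the eigenbasis

$$f_i=e_i+\frac{g^\top\bar u_i}{\lambda_\ell-\lambda_i}\,e_\ell\quad(i<\ell),\qquad f_i=e_i\quad(i\ge\ell),$$

with the diagonal entries of $\Lambda'$ as eigenvalues.

Choose $Ce_i\ne0$ for all $i\le\ell$ outside $\mathcal I$. Then $(\bar u_i,Ce_i)\neq0$ for every $i\le\ell$, and in particular $Ce_\ell\ne0$. Hence $Cf_1,\dots,Cf_\ell$ are nonzero for almost every $g$.

Choose the remaining columns of $C$ so that $C$ is injective on each eigenspace. The plant is observable by the Popov–Belevitch–Hautus (PBH) test. The minimal polynomial of $A$ has degree $\ell$, so $\operatorname{rank}\mathscr O_\ell=n$.

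(c) Suppose first that some $\bar y_i$ is nonzero. Fix any $C$ satisfying (13), and let

$$\bar x=\sum_{i\in\mathcal I}\lambda_ie_i,\qquad P_0=\sum_{j\ge0}\Lambda^jC^\top Q_yC\Lambda^j .$$

The sequence $C\Lambda^j\bar x=\sum_i\lambda_i^{j+1}\bar y_i$ is nonzero, so $\bar x^\top P_0\bar x>0$. Take $B=\varepsilon\bar xg^\top$ with $g\neq0$, and $A=\Lambda-B\bar U$. For small $\varepsilon>0$, the matrix $A$ is Schur stable, and (2) gives

$$K(\Sigma)x_k=\varepsilon(\bar x^\top P_0\bar x)R^{-1}g+o(\varepsilon)\ne0 .$$

Suppose now that all $\bar y_i$ vanish, so that $\ell\notin\mathcal I$. Let $\Lambda_\mu$ be $\Lambda$ with $\lambda_\ell$ replaced by $\mu\in(0,1)$. Take

$$B=e_\ell g^\top,\qquad A=\Lambda_\mu-B\bar U,\qquad C=\varepsilon\hat ye_\ell^\top,\qquad \text{where }\hat y^\top Q_y\hat y=1 .$$

This plant lies in $\mathcal F$, the matrix $A$ is Schur stable, and $Ae_\ell=\mu e_\ell$. Put $P_1=\sum_{j\ge0}(A^j)^\top e_\ell e_\ell^\top A^j$. Since $0\preceq P\preceq\varepsilon^2P_1$, the Riccati equation gives $P=\varepsilon^2P_1+O(\varepsilon^4)$. With $\sigma_j=e_\ell^\top A^jx_k$, we obtain

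$$K(\Sigma)x_k=\varepsilon^2R^{-1}g\sum_{j\ge0}\mu^j\sigma_{j+1}+O(\varepsilon^4).$$

We have $\sigma_0=g^\top\hat u$ and $\sigma_{j+1}=\mu\sigma_j-\sum_{i<\ell}\lambda_i^jg^\top\bar u_i$. Multiplying this recursion by $\mu^j$ and summing yields

$$(1-\mu^2)\sum_{j\ge0}\mu^j\sigma_{j+1}=g^\top\Big(\mu\hat u-\sum_{i<\ell}\frac{\bar u_i}{1-\mu\lambda_i}\Big).$$

The functions $\mu$ and $(1-\mu\lambda_i)^{-1}$ are linearly independent, and $\xi\neq0$. So the right side is nonzero for suitable $\mu$ and $g$. Then $K(\Sigma)x_k\neq0$ for small $\varepsilon>0$. ∎

**Theorem 10.** *Let $\ell\le n\le p\ell$.*

*(i) An encoder of any length that is sufficient for every plant in $\mathcal M_\ell$ has dimension at least $(m+p)\ell$. The window of the last $\ell$ inputs and outputs attains this bound.*

*(ii) Consider a linear filter of any order,*

$$\eta_{j+1}=F\eta_j+G_uu_j+G_yy_j,\qquad \eta_0=0,\qquad z_j=H\eta_j\in\mathbb R^d .$$

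*Suppose that each $\Sigma\in\mathcal M_\ell$ admits a function $\pi_\Sigma$ with $\pi_\Sigma(z_j)=-K(\Sigma)x_j$ at all times on all trajectories from rest. Then $d\ge(m+p)\ell$.*

*Proof.* (i) If $d<(m+p)\ell$, Lemma 4 applied to (12) contradicts Lemma 9. The window is (3) with $\Gamma=I$.

(ii) Choose the $\lambda_i$ outside the spectrum of $F$, and put

$$\bar\eta_i=(\lambda_iI-F)^{-1}(G_u\bar u_i+G_y\bar y_i),\qquad \bar\eta=\sum_{i\le\ell}\bar\eta_i+G_u\hat u .$$

The vector $\bar\eta$ is linear in $\xi$. If $d<(m+p)\ell$, then $H\bar\eta=0$ for some $\xi\ne0$. Take the plant from Lemma 9, and let $(\mathbf A,\mathbf B)$ describe its cascade with the filter.

For $i\in\mathcal I$, equation (13) shows that $\mathbf x_i=(e_i,\bar\eta_i)$ satisfies $(\lambda_iI-\mathbf A)\mathbf x_i=\mathbf B\bar u_i$. The plant is controllable and $\lambda_i$ is not an eigenvalue of $F$. By the PBH test, $\lambda_i$ is not an uncontrollable eigenvalue of the cascade. Hence $\mathbf x_i$ is reachable.

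So is $\sum_{i\in\mathcal I}\mathbf x_i+\mathbf B\hat u=(x_k,\bar\eta)$, with $x_k$ as in (14). This gives $\pi_\Sigma(0)=-K(\Sigma)x_k\neq0$, whereas the zero trajectory gives $\pi_\Sigma(0)=0$. ∎

### 3.3 Compression that depends continuously on the data

A row selection changes discontinuously with the data. For adaptive or gradient-based schemes, one would prefer to compute $\Gamma$ continuously.

Fix a finite input that is PE of order $n+\ell+1$. Let $\mathcal E$ be the set of input-output records that plants in $\mathcal M_\ell$ produce under it, from any initial state. A *continuous compression rule* with $r$ rows is a continuous map $\Gamma:\mathcal E\to\mathbb R^{r\times p\ell}$ such that, for every plant and each of its records, the resulting vector (3) determines $x_k$ on all trajectories. Since (3) is linear and $P\succ0$, this is equivalent to determining the optimal Q-function at $x_k$.

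The obstruction to such rules is the twisting of the state spaces over the family of plants. The same phenomenon rules out continuous canonical forms (Hazewinkel, 1977), see also (Delchamps, 1985). Here we compute exactly how many rows it costs.

**Theorem 11.** *Let $\ell\le n\le p\ell$. A continuous compression rule with $r$ rows exists if and only if $r\ge\min\{p\ell,mn\}$.*

*Proof.* For sufficiency, $\Gamma=I$ has $p\ell$ rows. To obtain $mn$ rows, let $\mathscr C=[\,B\ \cdots\ A^{n-1}B\,]$ and $\Gamma=(\mathscr O_\ell\mathscr C)^\top$. Then $\Gamma\mathscr O_\ell=\mathscr C^\top\mathscr O_\ell^\top\mathscr O_\ell$ is injective.

This $\Gamma$ consists of Markov parameters, and we check that they are continuous in the record. By (Willems et al., 2005), the windows of length $\ell+1$ in the record span all trajectories of that length. The matrix formed by their first $\ell$ samples therefore has constant rank $m\ell+n$, so its pseudoinverse is continuous on $\mathcal E$. This gives a continuous exact predictor of $y_k$ from the preceding $\ell$ samples. The Markov parameters are polynomials in its coefficients. Larger $r$ are obtained by appending zero rows.

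For necessity, put $D=\min\{p\ell,mn\}$. Since $n\le D\le n\min\{m,p\}$, we can write $D=d_1+\dots+d_n$ with $1\le d_i\le\min\{m,p\}$. Let

$$\bar A=\operatorname{diag}(\lambda_1I_{d_1},\dots,\lambda_nI_{d_n}),$$

and let $\bar C$ consist of the first $D$ columns of $[\,I_p\ \ I_p\ \cdots]$. Each output of $(\bar A,\bar C)$ is a sum of at most $\ell$ coordinates, and these belong to distinct eigenvalues. By the Vandermonde determinant, the $\ell$-step observability matrix $\bar{\mathscr O}_\ell$ of this pair is injective.

For unit vectors $s_i\in\mathbb R^{d_i}$, let $\Xi=\operatorname{diag}(s_1,\dots,s_n)\in\mathbb R^{D\times n}$. Define a plant by $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, $C=\bar C\Xi$, and by taking $[\,s_i^\top\ \ 0\,]$ as the $i$-th row of $B$. It is controllable and satisfies $\mathscr O_\ell=\bar{\mathscr O}_\ell\Xi$, so it lies in $\mathcal M_\ell$.

Replacing $s_i$ by $-s_i$ is a change of state coordinates. The record from rest, and hence $\Gamma$, is therefore a continuous function on

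$$M=\mathbb{RP}^{d_1-1}\times\dots\times\mathbb{RP}^{d_n-1}.$$

If $\Gamma\mathscr O_\ell x=0$, the free response from $x$ has $z_\ell=0$. Thus $A^\ell x=0$, and so $x=0$. Consequently, $\Gamma\bar{\mathscr O}_\ell$ embeds the bundle with fibers $\operatorname{im}\Xi$ in the trivial bundle $M\times\mathbb R^r$. The former bundle is the direct sum of the $n$ tautological line bundles.

We use three standard facts (Milnor and Stasheff, 1974):

- The mod 2 cohomology ring of $M$ is $\mathbb F_2[\tau_1,\dots,\tau_n]/(\tau_1^{d_1},\dots,\tau_n^{d_n})$, and the $i$-th tautological bundle has total Stiefel–Whitney class $1+\tau_i$.
- Total classes multiply under direct sums, and a trivial bundle has class $1$.
- The classes of a bundle vanish in degrees above its rank.

The orthogonal complement of the embedded bundle has rank $r-n$ and total class $\prod_i(1+\tau_i)^{-1}$. In degree $D-n$, this class equals $\prod_i\tau_i^{d_i-1}\ne0$. Hence $r-n\ge D-n$. ∎

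In particular, $n$ rows can be kept continuously only if $m=1$ or $n=p\ell$. If $m\ge p$, a continuous rule saves nothing over the full window.

### 3.4 A recursive encoder of minimal order

The state (3) may need a buffer of $(m+p)\ell$ numbers, although it has only $m\ell+n$ entries. We finally show that $m\ell+n$ stored numbers are enough, with no data-based selection. The use of a Sylvester equation with a random output gain is taken from (Chen et al., 2026b). Our change is a filter matrix whose minimal polynomial has degree $\ell$ instead of $n$.

For $\lambda\in(-1,1)$, let $F\in\mathbb R^{n\times n}$ consist of Jordan blocks with eigenvalue $\lambda$, all of size $\ell$ except possibly a smaller last one. For $G\in\mathbb R^{n\times p}$, run the filter

$$\eta_{k+1}=F\eta_k+Gy_k,\qquad \rho^1_{k+1}=\lambda\rho^1_k+u_k,\qquad \rho^i_{k+1}=\lambda\rho^i_k+\rho^{i-1}_k\quad(2\le i\le\ell) \tag{15}$$

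from zero. Its state $z_k=(\eta_k,\rho_k^1,\dots,\rho_k^\ell)$ has dimension $m\ell+n$.

**Proposition 12.** *For each plant in $\mathcal M_\ell$ and almost every $(\lambda,G)$, there is a matrix $T$ such that $x_k-Tz_k$ decays exponentially on all trajectories and vanishes on trajectories from rest.*

*Proof.* Let $\lambda$ lie outside the spectrum of $A$. Then $VA-FV=GC$ has a unique solution $V$, which is linear in $G$.

Let $\ell_1\ge\ell_2\ge\cdots$ be the observability indices of the plant, and let $n_1\ge n_2\ge\cdots$ be the degrees of the invariant polynomials of $F$. By Rosenbrock's theorem (Rosenbrock, 1970), some $A-LC$ is similar to $F$ if $\sum_{i\le j}n_i\ge\sum_{i\le j}\ell_i$ for all $j$. This holds because the left side is $\min\{j\ell,n\}$. Thus $V$ is invertible for one $G$, and hence for almost every $G$.

Using $(F-\lambda I)^\ell=0$, substitution of (1) and (15) shows that

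$$\epsilon_k=Vx_k-\eta_k-\sum_{i=1}^{\ell}(F-\lambda I)^{i-1}VB\rho_k^i$$

satisfies $\epsilon_{k+1}=F\epsilon_k$, with $\epsilon_0=Vx_0$. Multiplying by $V^{-1}$ proves the claim. ∎

The same algebra applies in continuous time with $\lambda<0$. In discrete time with $n<p\ell$, Theorem 10(ii) shows that every choice of $(\lambda,G)$ fails for some plant. The order of the quantifiers in Proposition 12 therefore cannot be reversed.

## 4. Comparisons and examples

The Bellman equation in (Alsalti et al., 2024) is a matrix equation of size $d+m$, where $d$ is the dimension of the non-minimal state. By Theorem 7, its size $m(\ell+1)+n$ cannot be reduced by any other countable list of continuous feature maps. This remains true if the plant is already known to any fixed positive accuracy.

The term $m\ell$ comes from the off-policy requirement that the features be valid after arbitrary inputs. Along optimal trajectories alone, the window is an injective linear function of $x_{k-\ell}$, so $n$ of its entries are enough.

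When nothing is known about the lag, one takes $\ell=n$. Theorem 10(ii) then shows that the dimension $n(m+p)$ of (Rizvi and Lin, 2019) is optimal among linear filters that serve every plant. Table 1 evaluates the formulas for the dimensions used in (Alsalti et al., 2024), with the generic lag $\ell=\lceil n/p\rceil$.

**Table 1:** Least dimensions and the orders of earlier filters. The value $n(m+1)$ was obtained in continuous time.

| $n$ | $p$ | $m$ | $\ell$ | List of encoders (Thm. 7) | State (3), continuous $\Gamma$ (Thm. 11) | One encoder (Thm. 10) | $n(m+1)$ | $n(m+p)$ |
|---|---|---|---|---|---|---|---|---|
| 3 | 2 | 1 | 2 | 5 | 5 | 6 | 6 | 9 |
| 5 | 3 | 2 | 2 | 9 | 10 | 10 | 15 | 25 |
| 10 | 6 | 5 | 2 | 20 | 22 | 22 | 60 | 110 |
| 30 | 15 | 10 | 2 | 50 | 50 | 50 | 330 | 750 |
| 50 | 20 | 15 | 3 | 95 | 105 | 105 | 800 | 1750 |

Two first-order examples illustrate the mechanisms. For Theorem 7, take $x_{k+1}=ax_k+u_k$ and $y_k=x_k$, from rest. The history at time two is $(u_0,u_1,0,u_0)$ for every $a$. A continuous scalar feature takes equal values at two antipodal points $\pm(u_0,u_1)$ of the unit circle. Sufficiency then forces $K(a)(au_0+u_1)=0$. Since $K(a)=0$ only at $a=0$, the feature serves at most two values of $a$.

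For Theorem 11, take $m=p=2$, $A=1/2$ and $B=C^\top=[\,\cos\varphi\ \ \sin\varphi\,]$. The angles $0$ and $\pi$ give the same record from rest. For a continuous one-row rule, $\Gamma C$ therefore has opposite values at these angles and vanishes somewhere in $[0,\pi]$. Both outputs must be kept, although the plant has a single state.

## 5. Conclusion

We determined the least dimension of a non-minimal state for optimal output regulation in three settings. It is $m\ell+n$ when a continuous encoder is picked from a countable list, and $(m+p)\ell$ when one continuous encoder serves all plants of order $n$ and lag at most $\ell$. For states of the form (3) that represent the Q-function on this class, with $\Gamma$ continuous in the data, it is $m\ell+\min\{p\ell,mn\}$.

The state used by Alsalti et al. (2024) is therefore as small as possible. Within the form (3), its discontinuous selection step is needed to reach this dimension whenever $m>1$ and $n<p\ell$. The lower bounds concern noise-free discrete-time plants and strictly past samples. We have not determined their continuous-time counterparts, or the dimension needed for a prescribed level of suboptimality.
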